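# Local recursive maps of bounded precision cannot simulate all tree automata, even on hyperbolic lattices

Claude

*Autonomous unpublished manuscript*

## Abstract

Recursive self-organizing maps process a tree from the leaves to the root. Such a map is local if each neuron reads only the activations within a fixed radius on its lattice. We ask whether local maps of fixed precision can simulate every finite tree automaton when arbitrarily many neurons are available. The answer is negative for regular Euclidean and hyperbolic lattices of every fixed dimension and for planar lattices of bounded degree. On these lattices, testing whether an arithmetic expression is zero modulo a prime $p$ requires $\Theta(\log p)$ bits per neuron, the same order as for one neuron which stores the entire state. The lower bound permits arbitrary transition functions, an arbitrary readout, and a global context with as many bits as one activation. In contrast, $O(\log\log p)$ bits suffice on suitable other graphs of bounded degree. A negative answer for all graphs of bounded degree would show that P is not contained in nonuniform NC¹.

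*Key words:* self-organizing map, recursive models, tree automata, hyperbolic lattice, locality

## 1 Introduction

The self-organizing map (Kohonen, 1997) has been extended to sequences and trees by giving each neuron a context which describes the part of the structure already processed. The proposed models differ in how much of the map this context refers to. A neuron of the temporal Kohonen map reads only its own activation (Chappell and Taylor, 1993). The recursive SOM reads all activations (Voegtlin, 2002). The SOM for structured data (SOMSD) and the merge SOM refer to the winner of the entire map (Hagenbuchner, Sperduti, and Tsoi, 2003; Strickert and Hammer, 2005). Their capacities are commonly compared by means of automata; see Hammer and Neubauer (2006) for sequences.

For trees, Hammer et al. (2004) prove two fundamental results. Their Theorem 9 states that SOMSD can simulate every tree automaton with a delay. Their Theorem 7 concerns local maps, in which a neuron reads only a neighborhood of fixed radius. With fixed precision and a Euclidean lattice of fixed dimension, such maps cannot assign different winners to all vertices of certain finite sets of trees. The proof is a counting argument based on the polynomial growth of neighborhoods. As the authors point out, it does not cover the hyperbolic lattices of Ritter (1999).

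Taken together, the two results suggest a further question. Can a local map simulate every tree automaton if it has a hyperbolic lattice and enough neurons? In other words, can many simple neurons replace the global context of SOMSD?

Computer arithmetic gives some reason to expect so. The lower bound of Winograd (1965) on the time needed for addition assumes that results are coded without redundancy, and redundant codes circumvent it (Avizienis, 1961). Yasuura, Takagi, and Yajima (1987) showed that every finite abelian group has a redundant code in which each digit of a result depends on a bounded number of digits of the operands. They also treated multiplication modulo products of small primes. A recursive map may use any such code. It may keep many copies of a state, and it may postpone its work by storing the states of many descendants. Moreover, we cannot simply count the information which crosses a cut, because the smallest balanced cuts of hyperbolic lattices grow with the number of neurons (Benjamini, Schramm, and Timár, 2012).

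The purpose of this article is to show that the answer is nevertheless negative, and to determine the required number of bits up to a constant factor for the automaton which evaluates expressions modulo a prime. We first define the model and state the result. We then study sets of neurons which lack much of the information about the value of an expression, and we give a condition under which two such sets still lack it jointly. A geometric induction extends this property to the entire map. Finally, we show that multiplication and the geometry of the lattice are both essential for the bound.

## 2 Local dynamics

### 2.1 Recursive maps with finite precision

A tree is either empty or of the form $l(t_1,t_2)$, with a label $l$ and two subtrees. A map assigns an activation to each neuron at each vertex of the tree. Since we aim at a lower bound, we place no restriction on the form of the transition functions. We also allow a small amount of global information to be sent to all neurons.

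**Definition 1** *A* recursive map with precision $D\ge2$ *consists of a finite set $Z$ of neurons, an undirected* interaction graph *on $Z$, and functions $\Gamma$ and $f_z$ for $z\in Z$. Let $S(z)$ consist of $z$ and its neighbors. Each tree $t$ has a* pattern *$\mathbf a(t)\in\{1,\dots,D\}^Z$. The pattern of the empty tree is fixed. For $t=l(t_1,t_2)$, the* global context *and the activations are*

$$g(t)=\Gamma\bigl(l,\mathbf a(t_1),\mathbf a(t_2)\bigr)\in\{1,\dots,D\},$$

$$a_z(t)=f_z\bigl(l,\,g(t),\,\mathbf a(t_1)|_{S(z)},\,\mathbf a(t_2)|_{S(z)}\bigr).$$

*The map is* purely local *if $\Gamma$ is constant.*

The pattern and the global context at a vertex are those of the subtree rooted there. The local maps with finite precision of Hammer et al. (2004) are purely local maps in this sense.

One geometric condition covers all lattices of interest to us. It is a version of the regular maps studied by Benjamini, Schramm, and Timár (2012). We write $\mathbb H^{q+1}$ for hyperbolic space of dimension $q+1$.

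**Definition 2** *A map is* $k$-local in $\mathbb H^{q+1}$ *if its neurons can be placed in this space such that neighbors in the interaction graph have distance at most $k$, and every ball of radius 1 contains at most $k$ neurons.*

### 2.2 The cost of modular arithmetic

An *expression* is a nonempty tree whose leaves are labeled $1$ and whose other vertices have two children and are labeled $+$ or $\times$. We fix a prime $p$ and evaluate expressions in the field $\mathbb F_p$. Every element of the field occurs as a value.

**Definition 3** *Let $E_p$ be the set of expressions of value zero. A map* recognizes *$E_p$ if some function of $\mathbf a(t)$ decides, for every expression $t$, whether $t\in E_p$.*

This includes recognition by a specified winner neuron. A tree automaton with state set $\mathbb F_p$ solves the task, and so does a single neuron with precision $p$. Our main result states that additional neurons can reduce the number of bits only by a constant factor.

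**Theorem 4** *For all integers $q,k\ge1$ there is a constant $c>0$ with the following property. If a map with precision $D$ is $k$-local in $\mathbb H^{q+1}$ and recognizes $E_p$, then*

$$D\ge p^{\,c},$$

*regardless of the number of neurons.*

The proof occupies Sections 3 and 4. A fixed delay affects only the constant: if each vertex is processed in $r$ consecutive steps, merging these steps gives an $rk$-local map with precision $D^r$.

**Corollary 5** *Assume that interacting neurons are at most $k$ edges apart in a lattice which is*

*(1) a subgraph of $\mathbb Z^q$, or*

*(2) a subgraph of a fixed regular tessellation of a hyperbolic space by compact cells, or*

*(3) any finite planar graph of maximum degree at most $\Delta$.*

*Then recognition of $E_p$ requires $D\ge p^{\,c}$, where $c>0$ depends only on $k$ and on $q$, the tessellation, or $\Delta$, respectively. In particular, no fixed precision suffices for all tree automata.*

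PROOF. We must place each lattice in a hyperbolic space with bounded edge lengths and boundedly many vertices per unit ball. Case (2) is immediate. For (1), place $x\in\mathbb Z^q$ at $(x,1)$ in the half-space model of $\mathbb H^{q+1}$.

For (3), extend the graph to a triangulation of maximum degree $O(\Delta)$ (Kant and Bodlaender, 1997). Surround it by a new triangle and triangulate the gap, so that all original vertices are interior. Every plane triangulation is the tangency graph of discs with disjoint interiors (Koebe, 1936). By the ring lemma (Rodin and Sullivan, 1987), if a disc is surrounded by at most $n$ such discs, each of them has at least $c(n)>0$ times its radius.

Place the vertex whose disc has center $x$ and radius $y$ at $(x,y)\in\mathbb H^3$. Adjacent original vertices have comparable radii and satisfy $|x-x'|=y+y'$, so their hyperbolic distance is bounded in terms of $\Delta$. The vertices in a unit ball around $(x,y)$ correspond to discs of radius between $y/e$ and $ey$ with centers within $ey$ of $x$. A comparison of areas bounds their number. □

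## 3 Information held by a set of neurons

### 3.1 Blind sets

We first measure how much a set of neurons fails to know about the value of an expression.

**Definition 6** *The* ambiguity *$\operatorname{amb}(X)$ of $X\subseteq Z$ is the largest number of expressions with pairwise different values and the same pattern on $X$. The set $X$ is* blind *if $\operatorname{amb}(X)\ge p^{1/3}$.*

Passing to a subset cannot decrease the ambiguity, and the pigeonhole principle gives

$$\operatorname{amb}(\emptyset)=p,\qquad \operatorname{amb}(X\cup Y)\ge \operatorname{amb}(X)/D^{|Y|}.\tag{1}$$

If the map recognizes $E_p$, then $Z$ is not blind. Otherwise, two expressions $t,t'$ of different values have the same pattern. Choose $t''$ such that $t+t''$ has value zero. Then $t+t''$ and $t'+t''$ have the same pattern, but only the first is in $E_p$. Hence it suffices to show that $Z$ is blind whenever $p$ exceeds a fixed power of $D$.

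### 3.2 Screens

Suppose that we exchange subexpressions without changing the pattern on some set of neurons. The remaining neurons may notice the exchange and report it later. We control these reports by recording a few activations. The record may grow with the distance from the exchanged subexpressions, because a branching tree has few vertices near its root.

**Definition 7** *A* walk *of length $\ell\ge0$ is a sequence of neurons $z_0,\dots,z_\ell$ with $z_\tau\in S(z_{\tau+1})$ for $\tau<\ell$. A* screen of size $\kappa\ge1$ *is a sequence $Q_0\subseteq Q_1\subseteq\cdots$ of sets of neurons with $|Q_\tau|\le\kappa\cdot1.1^\tau$. A walk is* unscreened *if $z_\tau\notin Q_\tau$ for every $\tau$. For $X\subseteq Z$, the set $X^+$ consists of $X$ and the starting points of all unscreened walks which end in $X$.*

Consider a family of expressions which agree except for the subexpressions at certain vertices, none of which lies below another. We call these vertices *ports*. If $v$ is a port or an ancestor of one, let $\tau(v)$ be the largest distance from $v$ to a port in its subtree.

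**Lemma 8** *Assume that, at each port, all subexpressions used have the same pattern on $X^+$. List the activations of $X$ and the global context at all vertices not strictly below a port. Within the family, this list takes at most $D^M$ values, where*

$$M=\sum_v\bigl(1+|Q_{\tau(v)}|\bigr)$$

*and $v$ ranges over the ports and their ancestors.*

PROOF. At each such $v$, record the global context and the activations of $Q_{\tau(v)}$. We show that this record determines the list. The subtrees at all other listed vertices are fixed.

Suppose that two expressions have the same record, but the activations of some $z\in X$ differ at such a vertex $v$. If $v$ is not a port, its label and global context agree in both expressions. Thus some neuron in $S(z)$ has different activations at a child of $v$. Continuing downwards, we obtain a path $v_0,\dots,v_\ell=v$ starting at a port and a walk $z_0,\dots,z_\ell=z$ such that the activations of $z_i$ differ at $v_i$.

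Since the records agree, $z_i\notin Q_{\tau(v_i)}\supseteq Q_i$. The walk is therefore unscreened and $z_0\in X^+$, contrary to the assumption at the port $v_0$. □

### 3.3 Merging two blind sets

Two blind sets can jointly determine the value, for example by holding additive shares of it. The next lemma excludes this under a condition on their interaction. We use values hidden from one set as seeds of a hash function, and we apply this function to values hidden from the other set. The construction is a form of tree hashing (Wegman and Carter, 1981). Its analysis counts shapes in the manner of Peierls (1936).

**Lemma 9** *There is an absolute constant $c_0$ such that the following holds for every screen of size $\kappa$ whenever $p\ge D^{c_0\kappa}$. Assume that $A,B,R\subseteq Z$ and an integer $h\ge1$ satisfy:*

*(1) $A^+$ and $B^+$ are blind;*

*(2) $|A|\le\kappa(3/2)^h$;*

*(3) every walk of length at most $2h$ which ends in $R\setminus A$ and avoids $A\cap B$ starts in $B$.*

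*Then $\operatorname{amb}(R)\ge p^{2/5}$.*

PROOF. Put $L=\lceil p^{1/3}\rceil$. Choose a set $\Sigma_A$ of $L$ values and, for $s\in\Sigma_A$, expressions $e_A(s)$ of value $s$ with a common pattern on $A^+$. Choose $\Sigma_B$ and $e_B$ in the same way for $B^+$.

*Seeds.* We enlarge $\Sigma_A$ by an averaging argument as in Bourgain, Katz, and Tao (2004). A random linear form $b_1s_1+b_2s_2+b_3s_3$ takes the same value on two different triples with probability $1/p$. For some form, therefore, at most $L^3+L^6/p\le2L^6/p$ ordered pairs of triples in $\Sigma_A^3$ have equal images. By the Cauchy–Schwarz inequality, its image $\Sigma$ has at least $p/2$ elements. For each $s\in\Sigma$, fix a preimage and put

$$e(s)=\bigl(b_1\times e_A(s_1)+b_2\times e_A(s_2)\bigr)+b_3\times e_A(s_3),$$

where $b_i$ stands for a fixed expression of that value.

*Expressions.* Each binary word $u$ of length $h$ receives a source $w_u\in\Sigma_B$. Each shorter word receives a seed $\sigma_u\in\Sigma$. Define

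$$t_u=e_B(w_u)\quad(|u|=h),\qquad t_u=t_{u0}+e(\sigma_u)\times t_{u1}\quad(|u|<h).$$

Let $t(w,\sigma)$ be the expression for the empty word. The roots of the subexpressions $e_A$ and $e_B$ are called seed ports and source ports. With a word of length $h$ we associate its source port. With a shorter word we associate ten vertices: its three seed ports and the seven displayed operations. We call all these the *main vertices*.

The *observation* $O(w,\sigma)$ consists of the activations of $A$ at the root, together with the activations of $A\cap B$ and the global context at all main vertices.

The pair $(\sigma,O)$ determines the pattern on $R$ at the root. Indeed, a difference between two expressions with the same pair can occur only in $R\setminus A$. Tracing it downwards as in Lemma 8 gives a walk of length at most $2h$ which avoids $A\cap B$ and begins with a difference at a source port. By assumption (3), this difference lies in $B$, which is impossible.

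Now choose $w$ and $\sigma$ independently and uniformly. Choose $w'$ uniformly among the source vectors with $O(w',\sigma)=O(w,\sigma)$. Given $(\sigma,O)$, the values of $t(w,\sigma)$ and $t(w',\sigma)$ are independent and identically distributed on at most $\operatorname{amb}(R)$ elements. Hence

$$\Pr(\text{the two values agree})\ge 1/\operatorname{amb}(R).\tag{2}$$

*Shapes.* Suppose that the two values agree. Let $T_0$ consist of the empty word. Given $T_j$ with $j<h$, let $V_j$ be the set of $u\in T_j$ for which $t_{u0}$ or $t_{u1}$ has different values under $w$ and $w'$. Stop if $|V_j|\ge|T_j|/4$. Otherwise put

$$T_{j+1}=\{u0,u1: u\in T_j\setminus V_j\}.$$

Stop also on reaching $j=h$, and put $V_h=\emptyset$. By construction, $t_u$ has the same value under $w$ and $w'$ for every $u\in T_j$.

Let $d$ be the last index and $n=|T_d|$. We call $(V_0,\dots,V_d)$ a *shape of size $n$*. We have $|T_j|\le(2/3)^{d-j}n$. A shape is specified by one bit for each element of $T_0,\dots,T_d$, hence by at most $3n$ bits. There are thus at most $8^n$ shapes of size $n$.

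Fix a shape. If only ports associated with words in $T_d$ are varied, the exponent in Lemma 8 satisfies

$$M\le\sum_{j=0}^d10\,|T_j|\cdot2\kappa\cdot1.1^{2(d-j)+5}\le 20\cdot1.1^5\,\kappa n\sum_{i\ge0}\Bigl(\tfrac23\cdot1.21\Bigr)^i\le200\kappa n.\tag{3}$$

*Shapes with $d<h$.* Put $V=V_d$ and fix all seeds outside $V$. For $u\in V$, let $\delta_0,\delta_1$ be the differences between the values of $t_{u0},t_{u1}$ under $w$ and $w'$. They do not depend on the seeds $\sigma_V$. The shape implies the event $\mathcal C$ that

$$(\delta_0,\delta_1)\ne(0,0)\quad\text{and}\quad\delta_0+\sigma_u\delta_1=0\qquad\text{for every }u\in V.$$

For given $w,w'$, at most one choice of $\sigma_V$ satisfies $\mathcal C$.

Let $\pi$ be the uniform measure on source vectors. Let $W(o,\sigma_V)$ be the set of those with observation $o$, and let $W(o)$ be its union over $\sigma_V$. For fixed $w$, Lemma 8 with $X=A$ and (3) show that the observation takes at most $D^{200\kappa n}$ values as $\sigma_V$ varies. Therefore

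$$\sum_o\pi(W(o))\le D^{200\kappa n}.$$

Let $m(o,\sigma_V)$ be the $\pi\times\pi$ measure of the pairs in $W(o,\sigma_V)^2$ which satisfy $\mathcal C$. Then

$$m(o,\sigma_V)\le\pi(W(o,\sigma_V))^2,\qquad \mathbb E_{\sigma_V}m(o,\sigma_V)\le\pi(W(o))^2\,|\Sigma|^{-|V|}.$$

Omitting empty sets from the first sum and using Jensen's inequality, we obtain

$$\Pr(\mathcal C)=\mathbb E_{\sigma_V}\sum_o\frac{m(o,\sigma_V)}{\pi(W(o,\sigma_V))}\le\sum_o\mathbb E_{\sigma_V}\sqrt{m(o,\sigma_V)}\le D^{200\kappa n}(2/p)^{\lceil n/4\rceil/2}.$$

*Shapes with $d=h$.* Here $n\ge(3/2)^h$, so $n\ge2$ and $|A|\le\kappa n$. The shape implies that $w$ and $w'$ agree on $T_h$. We can generate $w'$ from $(\sigma,O)$ and independent randomness. Fix this randomness, all seeds, and all sources outside $T_h$.

By Lemma 8 with $X=B$ and (3), the observation then takes at most $D^{|A|+200\kappa n}\le D^{201\kappa n}$ values. The same bound holds for $w'$. The restriction of $w$ to $T_h$ is uniform on $L^n$ values. The shape therefore has probability at most $D^{201\kappa n}p^{-n/3}$.

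*Summation.* Put $\theta_1=8^4D^{800\kappa}\sqrt{2/p}$ and $\theta_2=8D^{201\kappa}p^{-1/3}$. Summing over all shapes and using (2), we find

$$\frac1{\operatorname{amb}(R)}\le4\sum_{i\ge1}\theta_1^i+\sum_{n\ge2}\theta_2^n\le8\theta_1+2\theta_2^2\le p^{-2/5},$$

provided that $c_0$ is large enough. □

The conclusion is stronger than blindness. We may therefore apply the lemma any number of times without accumulating a loss.

## 4 Blind sets in hyperbolic space

We now assume that the map is $k$-local in $\mathbb H^{q+1}$. We use the half-space model with points $z=(x,y)$, where $x\in\mathbb R^q$ and $y>0$ is the *height*. A hyperbolic ball of radius $k$ around $(x,y)$ is the Euclidean ball with center $(x,y\cosh k)$ and radius $y\sinh k$. Consecutive neurons of a walk therefore satisfy

$$e^{-k}\le y/y'\le e^k,\qquad |z-z'|\le e^k\min(y,y'),\tag{4}$$

where $|\cdot|$ is the Euclidean norm. All constants in this section depend only on $q$ and $k$.

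The *cylinder* over $\Omega\subseteq\mathbb R^q$ is the set of neurons with $x\in\Omega$ and $y\le1$. It can contain arbitrarily many neurons. Our aim is to merge two blind cylinders at the cost of a fixed margin around their bases.

### 4.1 Bands and hulls

Fix nonempty sets $\Omega_1,\Omega_2$ within one cube of side $1600q$. Let $\rho_\nu(x)$ be the Euclidean distance from $x$ to $\Omega_\nu$, and let $\rho=\min(\rho_1,\rho_2)$. The *window* consists of the points with $\rho(x)\le201$ and $y\le2$.

The product of a cube of side $\eta$ with the height interval $[\eta,2\eta]$ has bounded hyperbolic diameter, so it contains boundedly many neurons. Summing over dyadic height intervals gives a constant $C\ge1$ such that

$$\text{the window contains at most }C\eta^{-q}\text{ neurons of height at least }\eta\qquad(0<\eta\le1).\tag{5}$$

Put $\lambda=1.1^{-1/q}$ and $\lambda_0=(1-\lambda)e^{-k}/2$. Let $Q_\tau$ be the set of neurons in the window with $y\ge\lambda_0\lambda^\tau$. By (5), this is a screen of size $\kappa=C\lambda_0^{-q}$.

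Choose $\gamma\in(0,1)$ such that $\mu=e^{k\gamma}\lambda^{1-\gamma}<1$. Then choose an integer $K\ge\max(1/\gamma,12kq)$ so large that, for every integer $j\ge1$,

$$e^k\exp(-\gamma K^j)\le(1-\mu)2^{-j-1},\tag{6}$$

$$e^kK^{10j+2}\exp(-K^j/2)\le2^{-10j-3}.\tag{7}$$

For the rest of this section we assume that

$$p\ge D^{c_1},\qquad c_1=\max\bigl(c_0\kappa,\ 15\,C\exp(qK^6)\bigr).\tag{8}$$

The *band* of a neuron with $y\le1$ is the least integer $i\ge1$ such that $y\ge\exp(-K^i)$. A *region* is a subset $X$ of $\mathbb R^q\times\{1,2,\dots\}$. We also write $X$ for the set of neurons with $y\le1$ whose position $x$ and band $i$ satisfy $(x,i)\in X$. The *hull* of a region is

$$HX=\{(x,i):\ i\le i'+1\text{ and }|x-x'|\le2^{-i}\text{ for some }(x',i')\in X\}.$$

It contains $X$. We abbreviate $H(HX)$ by $H^2X$.

**Lemma 10** *If $\rho\le200$ on a region $X$, then $X^+\subseteq HX$.*

PROOF. Let $z_0,\dots,z_\ell$ be an unscreened walk ending in $X$. Every point $z_\tau$ which lies in the window has $y_\tau<\lambda_0\lambda^\tau$. If $z_{\tau+1},\dots,z_\ell$ lie in the window, (4) gives

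$$|z_\tau-z_\ell|\le e^k\lambda_0/(1-\lambda)=1/2,$$

so $z_\tau$ does too. Hence the whole walk lies in the window, $y_\tau<\lambda^\tau$ for all $\tau$, and $|x_0-x_\ell|\le1/2$.

We also have $y_\tau\le e^{k\tau}y_0$. A weighted geometric mean of the two bounds gives $y_\tau\le y_0^\gamma\mu^\tau$. In particular $y_0\ge y_\ell^K$, so the band $i$ of $z_0$ exceeds that of $z_\ell$ by at most one.

For $i=1$, the required bound $|x_0-x_\ell|\le2^{-i}$ has been shown. For $i\ge2$ we have $y_0<\exp(-K^{i-1})$, and (4) and (6) give

$$|x_0-x_\ell|\le e^ky_0^\gamma/(1-\mu)\le2^{-i}.\qquad\square$$

Next we translate Lemma 9 into geometric terms. For a region $B$, let $B^\uparrow$ consist of all $(x,i)$ such that $(x,i')\in B$ for some $i'\ge i$. Suppose that a region $A$ covers the upper part of $B^\uparrow$. Walks which stay below this part move very slowly in the horizontal direction, and this gives condition (3) of Lemma 9.

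**Lemma 11** *Let $1\le j\le a\le10j$ be integers, and let $A,B$ be regions on which $\rho\le199$. Assume that $A$ lies in bands at most $a$, that $B$ lies in bands greater than $a$, and that $A$ contains all points of $B^\uparrow$ in bands at most $j$. If $H^2A$ and $H^2B$ are blind, then*

$$\operatorname{amb}(A\cup B^\uparrow)\ge p^{2/5}.$$

PROOF. We apply Lemma 9 to $HA$, $HB$, and $R=A\cup B^\uparrow$, with $h=3qK^{a+1}$. Condition (1) follows from Lemma 10. Condition (2) holds because, by (5),

$$|HA|\le C\exp(qK^{a+1})\le\kappa(3/2)^h.$$

For condition (3), consider a walk $z_0,\dots,z_\ell$ with $\ell\le2h$ which ends in $R\setminus HA$ and avoids $HA\cap HB$. Its endpoint lies in $B^\uparrow$, in a band $i>j$. Put $i^*=\max(i,a+1)$. There is a point $(x_\ell,i')\in B$ with $i'\ge i^*$.

Along the walk, $\ln(1/y)$ changes by at most $2hk\le K^{a+2}/2$. Thus

$$\ln(1/y_\tau)\le K^i+K^{a+2}/2\le K^{i^*+1}.$$

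Consequently $z_\tau\in HB$ as soon as

$$y_\tau\le1\quad\text{and}\quad|x_\tau-x_\ell|\le2^{-i^*-1}.\tag{9}$$

If $i\ge a+3$, all heights on the walk are less than $\exp(-K^{i-1}/2)$. Its Euclidean length is then at most $2he^k\exp(-K^{i-1}/2)$, where $2h\le K^{i-1}$. Inequality (7), with $i-1$ in place of $j$, gives (9) for all $\tau$.

If $i\le a+2$, we argue backwards along the walk. Suppose that $z_{\tau+1},\dots,z_\ell$ lie in bands greater than $j$. By (4) and (7),

$$|z_\tau-z_\ell|\le2he^k\exp(-K^j)\le2^{-10j-3}\le2^{-i^*-1}.$$

Since $y_\ell<\exp(-K)$, this gives (9), so $z_\tau\in HB$. If the band of $z_\tau$ were at most $j$, then $(x_\ell,j)\in A$ would also give $z_\tau\in HA$, which is excluded. The induction therefore continues down to $z_0$. In both cases the walk starts in $HB$. □

### 4.2 Merging two cylinders

Lemma 11 requires one region to cover the upper part of the other. For two cylinders we build such a cover by induction on the number of bands. Each extension to further bands narrows the upper bands. We restore their width with the help of the earlier stages of the induction.

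**Lemma 12** *If the cylinders over $\{\rho_1\le100\}$ and $\{\rho_2\le100\}$ are blind, then the cylinder over $\Omega_1\cup\Omega_2$ has ambiguity at least $p^{2/5}$.*

PROOF. Define

$$F(r,m,J)=\{(x,i): i\le J,\ \rho(x)\le r+m2^{-i}\},$$

and define $F_1$ in the same way with $\rho_1$. The definition of the hull gives $HF(r,m,J)\subseteq F(r,2m+1,J+1)$. Hence

$$H^2F(r,m,J)\subseteq F(r,4m+3,J+2),\tag{10}$$

and likewise for $F_1$. All regions used below satisfy $\rho\le199$.

*Extension.* We claim that, for $0\le r\le84$ and $j\ge1$,

$$F(r,63,j+4)\text{ is blind}\quad\Longrightarrow\quad F(r,3,10j)\text{ is blind}.\tag{11}$$

First apply Lemma 11, with the integers $j+2$ and $10j+2$, to

$$A=F(r,15,j+2),\qquad B=\{(x,10j+3):\rho_1(x)\le r+15\cdot2^{-j-2}\}.$$

The set $H^2A$ is blind by (10), and $H^2B$ lies in the first given cylinder. It follows that $F(r,15,j+2)\cup F_1(r,15,10j+2)$ is blind.

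Now apply Lemma 11, with the integers $j$ and $10j$, to

$$A=F(r,3,j)\cup F_1(r,3,10j),\qquad B=\{(x,10j+1):\rho_2(x)\le r+3\cdot2^{-j}\}.$$

Here $H^2A$ lies in the set just shown to be blind, and $H^2B$ lies in the second given cylinder. Since $A\cup B^\uparrow$ contains $F(r,3,10j)$, this proves (11).

*Restoration.* Put

$$r_n=84\,(5/8)^{n-1},\qquad U_n=F(r_n,63,3n).$$

The sets $U_1$ and $U_2$ are blind by (1), (5), and (8). Suppose that $n\ge2$ and that $U_1,\dots,U_n$ are blind. We show that $\operatorname{amb}(U_{n+1})\ge p^{2/5}$.

For $0\le s\le n$, put $m_s=63\cdot5^s$ and

$$G_s=\bigl\{(x,i):\ i\le3n+3+2s,\ \ \rho(x)\le r_{n+1}+m_s2^{-\max(i,\,3s+1)}+3\cdot2^{-i}\bigr\}.$$

Then $U_{n+1}\subseteq G_0$, and

$$m_s2^{-3s-1}=r_{s+1}-r_{s+2}.\tag{12}$$

By (12) and $n\ge2$,

$$G_n\subseteq F(r_n,3,5n+3)\subseteq F\bigl(r_n,3,10(3n-4)\bigr).$$

The last set is blind by (11), applied to $U_n$ with $j=3n-4$.

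Assume now that $s<n$ and that $G_{s+1}$ is blind. Split $G_s$ into its part $A$ in bands at most $3s+1$ and its remaining part $B$. The bound on $\rho$ in $G_s$ decreases with $i$, so $A\cup B^\uparrow=G_s$. By (12) and $r_{n+1}\le r_{s+2}$, we have $A\subseteq F(r_{s+1},3,3s+1)$. Thus $H^2A\subseteq U_{s+1}$, which is blind.

A point $(x,i)\in H^2B$ is at horizontal distance at most $3\cdot2^{-i}$ from a point of $B$ whose band is at least $\max(i-2,3s+2)$. Hence

$$\begin{aligned}\rho(x)&\le r_{n+1}+(m_s+3)\,2^{-\max(i-2,\,3s+2)}+3\cdot2^{-i}\\&\le r_{n+1}+m_{s+1}2^{-\max(i,\,3s+4)}+3\cdot2^{-i},\end{aligned}$$

because $4(m_s+3)\le5m_s$. Also $i\le3n+5+2s$. Thus $H^2B\subseteq G_{s+1}$, which is blind.

Lemma 11 with $j=a=3s+1$ gives $\operatorname{amb}(G_s)\ge p^{2/5}$. Descending to $s=0$ completes the induction. Since the map is finite, $U_n$ contains the cylinder over $\Omega_1\cup\Omega_2$ for all large $n$. □

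### 4.3 The entire map

PROOF of Theorem 4. Assume (8). A *box of scale $t$* is the set of neurons in $I\times(0,t]$, where $I$ is an axis-parallel cube of side $800qt$. We show that all boxes of scale $3t/2$ are blind if all boxes of scale $t$ are. Dilations of the half-space are isometries, so we may take $t=1$.

Suppose that the cylinders over all translates of an axis-parallel rectangle are blind. Shorten every side by $200$, and then double one side. The resulting rectangle is the union of two rectangles whose $100$-neighborhoods lie in translates of the original one. If its sides are at most $1600q$, Lemma 12 shows that the cylinders over all its translates have ambiguity at least $p^{2/5}$.

Starting from a cube of side $800q$, perform this step once for each coordinate. No side ever exceeds $1600q$, and in the end every side is at least $2(800q-200q)=1200q$. Thus the cylinder over every axis-parallel cube of side $1200q$ has ambiguity at least $p^{2/5}$. By (5), the corresponding box of scale $3/2$ contains at most $C$ further neurons. By (1) and (8), its ambiguity is at least

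$$p^{2/5}/D^C\ge p^{1/3}.$$

All boxes of sufficiently small scale are empty, and hence blind. By induction, boxes of arbitrarily large scale are blind, and one of them contains $Z$. The map therefore does not recognize $E_p$. This proves the theorem with $c=1/c_1$. □

## 5 Other automata and other lattices

### 5.1 Addition

A large number of states does not by itself force high precision. Expressions without multiplication can be evaluated modulo any odd prime $p$ with precision $3$, by the classical carry-save method.

Take a ring of $n=p-1$ neurons with digits $d_i\in\{0,1,2\}$. They represent $\sum_{i<n}d_i2^i$ modulo $2^n-1$, which is a multiple of $p$. Adding two patterns gives digits of at most $4$. One round of cyclic carries reduces them to at most $3$, and a second round to at most $2$. Each neuron therefore reads only itself and its two predecessors.

### 5.2 General graphs of bounded degree

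Bounded degree of the interaction graph does not imply the bound of Theorem 4 either. On a suitable graph, a map can advance a circuit by one layer at every vertex of the tree.

We address the vertices of a tree by binary words. An address which does not occur carries a special label and the empty subtree. A map *simulates* an automaton if the pattern of every tree determines its state.

**Lemma 13** *Let the labels and states of a tree automaton be coded by $s$ symbols from $\{1,\dots,D\}$, and let $b,h\ge1$ be integers with $2^h\ge s$. Assume that a circuit of depth at most $bh$, with arbitrary two-input gates over $\{1,\dots,D\}$, computes the state of every tree from its labels at addresses of length less than $h$ and its states at addresses of length $h$. Then a purely local map with precision $D$ simulates the automaton, and the degree of its interaction graph is bounded in terms of $b$ alone.*

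PROOF. Expand the circuit into one formula for each output. There are at most $s2^{bh}\le2^{(b+1)h}$ formula leaves, to which we distribute the inputs by binary trees of copy gates. Further copy gates yield exactly $(2b+1)h$ layers with fan-in and fan-out at most two. Merging groups of $2b+1$ layers gives a circuit with layers $0,\dots,h$ and with fan-in and fan-out at most $2^{2b+1}$. Layer $0$ holds the inputs.

For each address $u$ with $|u|\le h$, introduce one neuron for each node of layer $|u|$. Its activation for a tree is the value of that node when the circuit is applied to the subtree at $u$. If $u=iu'$ with $i\in\{0,1\}$, this activation is computed from the neurons for $u'$ at child $i$.

It remains to update layer $0$. The root label is given, and the other labels are copied from the children. The state at an address $u$ of length $h$ is held by the output neurons for $u$, which we identify with the corresponding input neurons. Each neuron reads at most $2^{2b+1}$ neurons and is read by at most $2^{2b+2}+2$. Layer $0$ determines the state at the root. □

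The first part of the next theorem uses Chinese remaindering on blocks of a formula, an idea which goes back to Jung (1985).

**Theorem 14** *(1) There is a constant $\Delta$ such that, for every prime $p$, a purely local map with an interaction graph of degree at most $\Delta$ recognizes $E_p$ with precision $O(\log^3p)$.*

*(2) If P is contained in nonuniform NC¹, then there is a constant $\Delta'$ such that every tree automaton is simulated by a purely local map with precision $2$ and an interaction graph of degree at most $\Delta'$.*

PROOF. For (1), use the automaton with state set $\mathbb F_p$ in which the empty tree has state $0$, the label $1$ gives state $1$, and $+$ and $\times$ act on the states of the children. Code states and labels by $s=\lceil\log_2p\rceil+1$ bits, and put $h=\lceil\log_2s\rceil$.

Evaluate the top $h$ levels over the integers, starting from representatives in $\{0,\dots,p-1\}$. The result is less than $2^{s2^h}\le2^{2s^2}$. It is therefore determined by its residues modulo the first $2s^2$ primes. Let $D=O(s^2\log s)$ be the largest of these primes.

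With gates over $D$ symbols, the residues of the inputs are obtained in depth $O(\log s)$, and the $h$ levels are evaluated in depth $O(h)$. Recovering the integer and reducing it modulo $p$ takes table lookups, one iterated addition, and two divisions with remainder, all on $s^{O(1)}$ bits. Iterated addition and division have Boolean circuits of logarithmic depth (Beame, Cook, and Hoover, 1986). The total depth is $O(h)$, and Lemma 13 applies.

For (2), code states and labels by $s$ bits and put $h=s$. If the transition table is included in the input, each bit of the function required in Lemma 13 is computed by one polynomial-time algorithm on inputs of length $2^{O(s)}$. By the hypothesis, it has Boolean circuits of depth $O(s)$, with a constant independent of the automaton. Fix the bits of the table and apply Lemma 13. □

## 6 Conclusions

We have investigated whether local interaction can replace the global context of a recursive map in the simulation of tree automata. For a fixed interaction radius and an unlimited number of neurons, the results are as follows:

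(1) On regular Euclidean and hyperbolic lattices of fixed dimension, and on planar lattices of bounded degree, arithmetic modulo $p$ requires $\Omega(\log p)$ bits in the activations or in the global context. One neuron attains this order, and so does the winner index of the SOMSD with $O(p^3)$ neurons constructed by Hammer et al. (2004).

(2) The exponential growth of a hyperbolic lattice does not lower this order. Other graphs of bounded degree do lower it, to $O(\log\log p)$ bits, when an arbitrary readout is allowed.

(3) Showing that no fixed degree and precision suffice for all tree automata would prove that P is not contained in nonuniform NC¹.

Two questions remain. The constant in Theorem 4 is very small, and its true dependence on the radius and the dimension is not known to us. It would also be interesting to decide whether the bound holds for lattices in a product of two hyperbolic planes, which our geometric argument does not cover.

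## References

Avizienis, A. (1961). Signed-digit number representations for fast parallel arithmetic. *IRE Transactions on Electronic Computers*, EC-10:389–400.

Beame, P.W., Cook, S.A., and Hoover, H.J. (1986). Log depth circuits for division and related problems. *SIAM Journal on Computing*, 15(4):994–1003.

Benjamini, I., Schramm, O., and Timár, Á. (2012). On the separation profile of infinite graphs. *Groups, Geometry, and Dynamics*, 6:639–658.

Bourgain, J., Katz, N., and Tao, T. (2004). A sum-product estimate in finite fields, and applications. *Geometric and Functional Analysis*, 14:27–57.

Chappell, G. and Taylor, J. (1993). The temporal Kohonen map. *Neural Networks*, 6:441–445.

Hagenbuchner, M., Sperduti, A., and Tsoi, A.C. (2003). A self-organizing map for adaptive processing of structured data. *IEEE Transactions on Neural Networks*, 14(3):491–505.

Hammer, B., Micheli, A., Sperduti, A., and Strickert, M. (2004). Recursive self-organizing network models. *Neural Networks*, 17:1061–1085.

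Hammer, B. and Neubauer, N. (2006). On the capacity of unsupervised recursive neural networks for symbol processing. In *Workshop Proceedings of NeSy'06*.

Jung, H. (1985). Depth efficient transformations of arithmetic into Boolean circuits. In *Fundamentals of Computation Theory*, LNCS 199, Springer.

Kant, G. and Bodlaender, H.L. (1997). Triangulating planar graphs while minimizing the maximum degree. *Information and Computation*, 135(1):1–14.

Koebe, P. (1936). Kontaktprobleme der konformen Abbildung. *Berichte der Sächsischen Akademie der Wissenschaften zu Leipzig*, 88:141–164.

Kohonen, T. (1997). *Self-Organizing Maps*. Springer.

Peierls, R. (1936). On Ising's model of ferromagnetism. *Proceedings of the Cambridge Philosophical Society*, 32:477–481.

Ritter, H. (1999). Self-organizing maps in non-Euclidean spaces. In E. Oja and S. Kaski (eds.), *Kohonen Maps*.

Rodin, B. and Sullivan, D. (1987). The convergence of circle packings to the Riemann mapping. *Journal of Differential Geometry*, 26:349–360.

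Strickert, M. and Hammer, B. (2005). Merge SOM for temporal data. *Neurocomputing*, 64:39–71.

Voegtlin, T. (2002). Recursive self-organizing maps. *Neural Networks*, 15(8–9):979–992.

Wegman, M.N. and Carter, J.L. (1981). New hash functions and their use in authentication and set equality. *Journal of Computer and System Sciences*, 22:265–279.

Winograd, S. (1965). On the time required to perform addition. *Journal of the ACM*, 12:277–285.

Yasuura, H., Takagi, N., and Yajima, S. (1987). On high-speed parallel algorithms using redundant coding. *Systems and Computers in Japan*, 18.
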